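# Minimax Rates for Quantizer Design from Noisy Training Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— The design of a vector quantizer for a bounded $k$-dimensional source in additive noise is considered when the $m$ training vectors are also noisy. Linder, Lugosi, and Zeger proved that consistent design is possible and left the rate of convergence open. They conjectured that the problem is harder than design for a noisy channel, where the rate is essentially $m^{-1/2}$. Here the conjecture is proved and the minimax exponents are determined. For noise with independent uniform components and $k\ge2$, the minimax excess distortion is $m^{-k/(3k-1)}$ up to logarithmic factors. For the least favorable noise density with exponential tails and Hölder smoothness $s$, the exponent is $(2s+2k)/(4s+7k)$ if $s\le k/2$ and $(2s+k)/(4s+4k)$ if $s\ge k/2$. In particular, the exponent $2/7$ is achievable in every dimension, with no smoothness of the source and no condition on the characteristic function of the noise. For merely continuous noise densities, convergence can be arbitrarily slow.**

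***Index Terms*—Empirical vector quantizer design, noisy sources, minimax rates, empirical Bayes estimation, deconvolution.**

## I. Introduction

The statistical cost of designing a vector quantizer from clean training data is well understood. Pollard [2] proved that empirical distortion minimization is consistent. Linder, Lugosi, and Zeger [3] bounded its excess distortion by $O(\sqrt{\log m/m})$ for bounded sources and $m$ training vectors. Bartlett, Linder, and Lugosi [4] showed that the exponent $1/2$ is minimax optimal.

The situation changes when the encoder sees only a noisy version $Y=X+\nu$ of the source. An optimal system then computes $M(Y)=\mathbf E[X|Y]$ and quantizes the result [5], so the encoding regions depend on the unknown source in a complicated way. Linder, Lugosi, and Zeger [1] studied the design of such a system from noisy samples. They estimated $M$ by deconvolution and proved consistency. Their bound is of order $\sqrt{a_m}+\sqrt{\log m/m}$, where $a_m$ is the mean-squared error in estimating $M$. They also obtained the rate $\sqrt{\log m/m}$ for noisy channels, and for noisy sources when clean samples are available and the noise density is bounded with bounded support. They posed the rate for noisy samples as an open problem and conjectured that this case is harder.

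Later work has addressed neighboring questions. Loustau [6] and Chichignoud and Loustau [7] use noisy samples to design a quantizer whose input is the *clean* source. Their rates depend on the smoothness of the source density and on the decay of the characteristic function of the noise. Estimating $M$ is the empirical Bayes problem. For Gaussian noise, nearly parametric rates are due to Zhang [8] and Jiang and Zhang [9]. Other location families were studied by Pensky [10]. The recent bounds of Vashistha, Sarkar, and Farahi [11] for general noise inherit the rates of deconvolution. To our knowledge, no polynomial separation between noisy source design and ordinary design has been proved, nor any polynomial upper bound for general noise.

Both are obtained in this paper, with matching exponents. It turns out that the ill-posedness of deconvolution does not determine the rate. Indeed, smoother noise makes the problem easier. Moreover, designing a quantizer can be strictly easier than estimating $M$.

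Section II gives definitions and three general lemmas. In Section III, Theorem 1 shows that a nearly best quantizer can be selected from any finite list using noisy samples, at almost the same cost as with paired clean and noisy samples. In Section IV, Theorem 2 establishes the exponent $k/(3k-1)$ for uniform noise, which is the noise produced by a uniform scalar quantizer with subtractive dither. This proves the conjecture of [1]. In Section V, Theorem 3 determines the exponent for every Hölder class of noise densities, and Theorem 4 shows that continuity alone gives no rate.

## II. Preliminaries

### A. Quantizers and Minimax Redundancy

The source $X$ has an arbitrary unknown distribution $\mu$ on $S=\{x\in\mathbb R^k:\|x\|^2\le B\}$. The noise $\nu$ is independent of $X$ and has a known density $h$. For a function $\ell$ we write
$$h*(\ell\mu)(y)=\int \ell(x)h(y-x)\,\mu(dx).$$
Thus $g_\mu=h*\mu$ is the density of $Y=X+\nu$.

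An $N$-level quantizer $Q=(\alpha,\mathbf c)$ consists of a measurable encoder $\alpha:\mathbb R^k\to\{1,\dots,N\}$ and a codebook $\mathbf c=(\mathbf c_1,\dots,\mathbf c_N)$. We allow the index to pass through a channel with known transition probabilities $p(j|i)$. The distortion is
$$D_\mu(Q)=\mathbf E\,d_{\alpha(Y)}(X),\qquad d_i(x)=\sum_j p(j|i)\|x-\mathbf c_j\|^2 .$$
For a given codebook, the best encoder is $\alpha_{\mu,\mathbf c}(y)=\arg\min_i h*(d_i\mu)(y)$. Projecting the codevectors onto $S$ does not increase the distortion. By compactness, the minimum distortion $D^*_\mu$ is therefore attained with $\mathbf c\in S^N$. We study
$$\rho_m(h)=\inf_{Q_m}\sup_\mu\big(\mathbf E\,D_\mu(Q_m)-D_\mu^*\big),$$
where $Q_m$ is designed from $m$ independent copies of $Y$.

The upper bounds below hold for every channel. The lower bounds are for the noiseless channel, where we write $Q(y)=\mathbf c_{\alpha(y)}$. They remain true for sources with densities, since for fixed $m$ a slight smoothing of the source changes the risk of all designs by a uniformly small amount.

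The letters $c,C$ denote positive constants that may depend on $k,N,B$ and on the parameters of the noise, but not on $m$ or $\mu$. We write $\tilde O(t)$ for a quantity bounded by $Ct(\log m)^C$, and $|A|$ for Lebesgue measure. We may assume throughout that $m$ is large.

### B. Mismatched Encoders

An optimal quantizer cannot have much mass near its cell boundaries. For ordinary quantizers this was quantified by Levrard [15, Prop. 4]. The next lemma combines a version of this fact that is uniform over sources and channels with a comparison argument familiar from plug-in classification [16]. For distributions $\mu,\mu'$ on $S$, put
$$\Delta=|h*(\mu-\mu')|+\sum_{j=1}^k|h*(x_j(\mu-\mu'))| .$$

*Lemma 1:* Let $(\alpha,\mathbf c)$ be optimal for $\mu$, with $\mathbf c\in S^N$. Suppose that for some $a\in[0,1]$ and all Borel sets $A$,
$$\int_A\Delta\le\epsilon\Big(\int_A g_\mu\Big)^a+\epsilon' .\tag{1}$$
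If $D_{\mu'}(\alpha',\mathbf c)\le\min_\beta D_{\mu'}(\beta,\mathbf c)+\epsilon'$, then
$$D_\mu(\alpha',\mathbf c)-D^*_\mu\le C\big(\epsilon^{2/(2-a)}+\epsilon'\big).$$

*Proof:* Fix $i\ne i'$ such that $A=\{\alpha=i,\ \alpha'=i'\}$ has probability $w=\int_Ag_\mu>0$. Let $\pi_j=p(j|i')-p(j|i)$. The function
$$\ell=d_{i'}-d_i=\sum_j\pi_j\|x-\mathbf c_j\|^2$$
is affine. The excess distortion is the sum, over all such pairs, of $\Gamma=\mathbf E[\ell(X)1_A(Y)]$.

Modify $\alpha$ by sending $i'$ on $A$. This raises the distortion by $\Gamma$. Let $\hat I$ be the index now received. The centroid condition for $(\alpha,\mathbf c)$ gives
$$v_j:=\mathbf E[(X-\mathbf c_j)1_{\{\hat I=j\}}]=\pi_j\mathbf E[(X-\mathbf c_j)1_A(Y)].$$
Replacing each $\mathbf c_j$ by $\mathbf c_j+v_j$ lowers the distortion by at least $\sum_j\|v_j\|^2$. Since $\sum_jv_j=w\nabla\ell/2$, optimality implies
$$\Gamma\ge w^2\|\nabla\ell\|^2/(4N).$$
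Also, $\Gamma/w$ is the value of $\ell$ at the point $\mathbf E[X|Y\in A]\in S$. Let $|\ell|$ be the sum of the absolute values of the coefficients of $\ell$. Since $|\ell|\le C$ and $\Gamma\le C$, it follows that $w|\ell|\le C\sqrt\Gamma$.

Changing $\alpha'$ to $i$ on $A$ shows that $\int_Ah*(\ell\mu')\le\epsilon'$. Hence (1) gives
$$\Gamma\le\epsilon'+|\ell|(\epsilon w^a+\epsilon')\le C\epsilon'+C\epsilon\,\Gamma^{a/2},$$
and the lemma follows. □

### C. Reduction to Classification

Let $\ell$ be a nonconstant affine function. For a source distribution $\lambda$ and a classifier $\phi:\mathbb R^k\to\{-1,1\}$, define
$$\operatorname{Reg}_\lambda(\phi)=\int(|f|-\phi f),\qquad f=h*(\ell\lambda).$$
Given a finite family $\{\lambda_\sigma\}$, let $\mathcal R_m$ be the infimum of $\mathbf E\operatorname{Reg}_{\lambda_\sigma}(\phi)$. Here $\sigma$ is uniform, and $\phi$ is chosen, possibly with randomization, from $m$ samples of $g_\sigma=h*\lambda_\sigma$.

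*Lemma 2:* Let $N\ge2$, let the channel be noiseless, and let $h$ and all $\lambda_\sigma$ be supported in $\{\|x\|\le R\}$. Suppose that a classifier $\phi_0$ and a number $w$ satisfy the following conditions.

i) For every $\sigma$, $\mathbf P_\sigma\{\phi_0(Y)\mathbf E_\sigma[\ell(X)|Y]<1/3\}\le w$.

ii) For $t=\pm1$, the vector $\mathbf E_\sigma[(1,X)1_{\{\phi_0(Y)=t\}}]$ varies by at most $w$ as $\sigma$ varies.

Then $\rho_m(h)\ge c\,\mathcal R_m-Cw^2$ whenever $B\ge B_0$, where $c,C,B_0$ depend only on $\ell,R,N$.

*Proof:* After translating the source and rescaling $\ell$, we may assume that $\ell(x)=\langle e,x\rangle$ with $\|e\|=1$, that $R\ge1$, and that i) holds with some $c_0\in(0,1]$ in place of $1/3$. Regrets are at most $2R$, so we may also assume $w\le1/8$. Put $K=10R$, and redefine $\phi_0=\operatorname{sgn}\ell$ on $\{\|y\|>2R\}$.

First let $N=2$. We add two heavy atoms that hold the codebook in place. For a small constant $\kappa$, set
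$$\mu_\sigma=\kappa\lambda_\sigma+p_1\delta_{z_1}+p_{-1}\delta_{z_{-1}},$$
where, for one fixed index $\sigma_0$,
$$p_t\,(1,z_t)=\tfrac12(1,tKe)-\kappa\,\mathbf E_{\sigma_0}[(1,X)1_{\{\phi_0(Y)=t\}}].$$
For small $\kappa$ we have $p_t\ge1/4$ and $\|z_t-tKe\|\le R$. The three components then have disjoint output regions. Thus i) persists under $\mu_\sigma$, and by ii),
$$\big|\mathbf P\{\phi_0(Y)=t\}-\tfrac12\big|\le w,\qquad \big\|\mathbf E[(X-tKe)1_{\{\phi_0(Y)=t\}}]\big\|\le Cw.\tag{2}$$

We claim that every quantizer $Q$, with $\phi=\operatorname{sgn}\ell(Q(\cdot))$, satisfies
$$D_{\mu_\sigma}(Q)-D^*_{\mu_\sigma}\ge c\operatorname{Reg}_{\lambda_\sigma}(\phi)-Cw^2.\tag{3}$$
Since $D^*_{\mu_\sigma}\le C\kappa$, this is clear if $D_{\mu_\sigma}(Q)>\sqrt\kappa$. Otherwise each heavy atom has a codevector within distance $R$. The cells of $Q$ are then $\{\phi=\pm1\}$, and
$$q:=\mathbf P\{\phi(Y)\neq\phi_0(Y)\}\le\kappa+\sqrt\kappa .$$
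The quantizer $y\mapsto K\phi(y)e$ has distortion
$$\mathbf E\|X\|^2+K^2-2K\,\mathbf E[\phi(Y)\ell(X)]\ \ge\ D^*_{\mu_\sigma}+2K\operatorname{Reg}_{\mu_\sigma}(\phi).$$
By (2), the best codebook for the same cells improves on this by
$$\sum_t\frac{\|\mathbf E[(X-tKe)1_{\{\phi(Y)=t\}}]\|^2}{\mathbf P\{\phi(Y)=t\}}\le C_1(q+w)^2,$$
where $C_1$ does not depend on $\kappa$. By i), $\operatorname{Reg}_{\mu_\sigma}(\phi)\ge2c_0(q-w)_+$. Therefore
$$(q+w)^2\le2(q-w)_+^2+8w^2\le (q/c_0)\operatorname{Reg}_{\mu_\sigma}(\phi)+8w^2.$$
Fix $\kappa$ so small that $C_1q/c_0\le K$. Then (3) follows from $\operatorname{Reg}_{\mu_\sigma}\ge\kappa\operatorname{Reg}_{\lambda_\sigma}$.

For $N>2$, mix $\mu_\sigma$ in equal proportions with atoms at $10jKe$, $1\le j\le N-2$. These atoms can be recognized from $Y$, so the optimal distortion is at most $1/(N-1)$ times the two-level optimum for $\mu_\sigma$. Again only quantizers with distortion at most $\sqrt\kappa$ need be considered. For small $\kappa$, such a quantizer has one codevector within $R$ of each of the $N$ heavy atoms. On the component $\mu_\sigma$, replacing the $N-2$ distant codevectors by the one near $z_1$ does not increase the error and does not change $\phi$. Hence (3) holds for the mixture as well.

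Finally, training data from the enlarged source can be simulated from $m$ samples of $g_\sigma$. Averaging (3) proves the lemma. □

We also use a standard information bound.

*Lemma 3:* Let $\sigma$ be uniform on $\{-1,1\}^J$, let $g_0$ be a density, and let $\chi^2=\mathbf E\int(g_\sigma-g_0)^2/g_0$. If $U\in\mathbb R^J$ is computed from $m$ samples of $g_\sigma$ and $\|U\|\le\Lambda$, then $\mathbf E\langle U,\sigma\rangle\le\Lambda\sqrt{2m\chi^2}$.

*Proof:* Let $Z_m$ denote the data. Pinsker's inequality and the independence of the $\sigma_j$ give
$$\mathbf E\|\mathbf E[\sigma|Z_m]\|^2\le2\sum_jI(\sigma_j;Z_m)\le2I(\sigma;Z_m)\le2m\chi^2.$$
Now apply the Cauchy–Schwarz inequality. □

## III. Empirical Selection from Noisy Samples

Assume that for some $H\geq1$,
$$h\le H,\qquad \mathbf P\{\|\nu\|>t\}\le He^{-t/H}\quad(t>0).\tag{4}$$
The characteristic function of the noise may have zeros and may decay rapidly.

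*Theorem 1:* Under (4), from any list of $K$ quantizers with codevectors in $S$ one can select $\hat Q$, using $m$ noisy samples, so that for every $\mu$,
$$\mathbf E\,D_\mu(\hat Q)\le\min_{Q\text{ in the list}}D_\mu(Q)+C(\log m)^{2+k/2}\sqrt{\frac{\log(mK)}m}.$$

The proof constructs a substitute for Stein's unbiased risk estimate [12]. The usual extension of that estimate to other noises divides by the characteristic function [13]. The following lemma avoids the division. It is an analog for convolutions of Hörmander's inequality [14], which bounds $\|(\partial_jP)(D)f\|_2$ by a multiple of $\|P(D)f\|_2$ for compactly supported $f$.

*Lemma 4:* Let $f\in L_2(\mathbb R^k)$ and a signed measure $\theta$ of total variation $\|\theta\|$ be supported in $\{\|x\|\le L\}$. For every integer $n\ge1$ and every $j$,
$$\|f*(x_j\theta)\|_2\le3e^2nL\Big(\|f*\theta\|_2+\frac{\|f\|_2\|\theta\|}{n!}\Big).$$

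*Proof:* The Fourier transforms $F$ and $G$ of $f$ and $\theta$ are entire. Let $e_j$ be the $j$th unit vector. For an entire function $U$ and $t\in\mathbb R^k$, put $U^\sharp(t)=\max_{|z|\le1}|U(t+ze_j/L)|$. Taylor's series and Plancherel's identity give
$$\|F^\sharp\|_2\le e\|F\|_2,\qquad\|(FG)^\sharp\|_2\le e^2\|FG\|_2.$$

Fix $t$, and let $P$ be the Taylor polynomial of order $n$ of $z\mapsto G(t+ze_j/L)$. All derivatives of this function at zero are bounded by $\|\theta\|$, so the remainder is at most $\|\theta\|/n!$ on the unit disk. If $P$ is nonconstant with roots $z_i$, then $P'(z)=\sum_iP(z)/(z-z_i)$. Each root is at distance at least $1/3$ from one of the circles $|z|=1/3$ and $|z|=1$. Apply the maximum principle on that circle to the entire function $F(t+ze_j/L)P(z)/(z-z_i)$. Summing over the roots, we obtain
$$\frac{|F(t)\partial_jG(t)|}L=|F(t)P'(0)|\le3n\Big((FG)^\sharp(t)+F^\sharp(t)\frac{\|\theta\|}{n!}\Big).$$
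This is trivial if $P$ is constant. Taking $L_2$ norms completes the proof. □

*Proof of Theorem 1:* For a quantizer $Q$ in the list, write
$$d_{\alpha(y)}(x)=\|x\|^2+b_0(y)+\sum_{j=1}^kx_jb_j(y),\qquad |b_j|\le C.$$
Let $L=n=\lceil C\log m\rceil\ge\sqrt B$ be so large that $f=h1_{\{\|y\|\le L\}}$ is within $m^{-2}$ of $h$ in both $L_1$ and $L_2$. By Lemma 4 and the Cauchy–Schwarz inequality, every finitely supported signed measure $\theta$ on $S$ satisfies
$$\Big|\int b_j\cdot\big(f*(x_j\theta)\big)\Big|\le CL^{2+k/2}\|f*\theta\|_2+\|\theta\|/m .$$
The integral is a linear functional of the pair $(f*\theta,\theta)$. By the Hahn–Banach theorem, it extends to $L_2(\mathbb R^k)\times\ell_1(S)$ with the same bound. Evaluating the extension at point masses yields a function $\psi_j$ with $\|\psi_j\|_2\le CL^{2+k/2}$ and
$$\Big|\int\big(\psi_j(y)-x_jb_j(y)\big)f(y-x)\,dy\Big|\le1/m\qquad\text{for all }x\in S.$$
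Replacing $f$ by $h$ costs at most $C/m$. Hence $\psi_Q=b_0+\sum_j\psi_j$ satisfies, for every $\mu$,
$$\big|\mathbf E\psi_Q(Y)+\mathbf E\|X\|^2-D_\mu(Q)\big|\le C/m,\qquad \mathbf E\psi_Q(Y)^2\le V:=CL^{4+k}.$$

We estimate $\mathbf E\psi_Q(Y)$ by the median of $r=\lceil8\log(mK)\rceil$ block means, as in [20]. If $r>m$, the theorem is trivial. Otherwise, by the inequalities of Chebyshev and Hoeffding, the error exceeds $2\sqrt{V/\lfloor m/r\rfloor}$ with probability at most $e^{-r/8}\le1/(mK)$. Select the quantizer with the smallest estimate and apply the union bound. The term $\mathbf E\|X\|^2$ is common to all quantizers, and all distortions are at most $4B$. □

## IV. Empirical Design for Uniform Noise

*Theorem 2:* Let $k\ge2$, and let $h$ be the uniform density on $[0,1]^k$. Then
$$\rho_m(h)=\tilde O\big(m^{-k/(3k-1)}\big).$$
If the channel is noiseless, $N\ge2$, and $B\ge B_0(k,N)$, then also
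$$\rho_m(h)\ge c\,m^{-k/(3k-1)}.$$

For the same noise, clean training data give the rate $\sqrt{\log m/m}$ by [1, Theorem 3]. Thus the exponent falls from $1/2$ to $2/5$ in the plane, and toward $1/3$ as the dimension grows.

### A. The Upper Bound

Multivariate distribution functions can be estimated in regression at the rate $m^{-1/3}$ up to logarithmic factors [19]. We need a localized version of this fact, which is proved in the Appendix. A dyadic box is a product of dyadic intervals, possibly of different lengths.

*Lemma 5:* Let $k\ge2$ and $0<\tau\le1/2$. Let $F_1,F_2$ be distribution functions of positive measures on $\mathbb R^k$, with $F_1+F_2\le1$. Suppose that $|\int_R(F_1-F_2)|\le\tau|R|^{1/2}$ for every dyadic box $R\subset[0,1)^k$. Then for every Borel set $A\subset[0,1)^k$,
$$\int_A|F_1-F_2|\le C\log^{k+2}(1/\tau)\Big[\tau^{2/3}\Big(\int_A(F_1+F_2)\Big)^{2/(3k)}+\tau\Big].$$

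*Proof of the upper bound in Theorem 2:* Consider the partition of unity formed by the functions $\prod_i(1-|2x_i-n_i|)_+$, $n\in\mathbb Z^k$. Let $\mathcal Z$ consist of those that do not vanish identically on $S$, together with their products with each $x_j+\sqrt B$. On $S$, the members of this finite family are nonnegative, and their span contains $1,x_1,\dots,x_k$.

Each $\zeta=\prod_i\zeta_i(x_i)$ in $\mathcal Z$ vanishes outside a cube $p+(0,1)^k$. For $x$ in this cube, the condition $0\le y_i-x_i\le1$ reduces to $x_i\le y_i$ when $y_i\in[p_i,p_i+1]$. It reduces to $x_i+1\ge y_i$ when $y_i\in[p_i+1,p_i+2]$. Thus $h*(\zeta\mu)$ is supported on $2^k$ unit cubes. On each of them it is a distribution function after some coordinates are reflected.

Let $R=\prod_iI_i$ be a dyadic box in one of these cubes. Then
$$\int_Rh*(\zeta\mu)=\mathbf E\prod_iu_i(X_i),\qquad u_i(t)=\zeta_i(t)\,|I_i\cap[t,t+1]|.\tag{5}$$
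The function $u_i$ is supported in a unit interval, and it satisfies $|u_i'|\le C$ and $\int (u_i')^2\le C|I_i|$. Put $\psi_i(y)=-\sum_{n\ge0}u_i'(y+n)$. Then $\int_0^1\psi_i(t+v)\,dv=u_i(t)$. Consequently $\prod_i\psi_i(Y_i)$ is a bounded unbiased estimate of (5), with variance at most $C|R|$.

Average these estimates over the first half of the data, and let $\tau=Cm^{-1/2}\log m$. There are at most $m^C$ boxes with $|R|\ge1/m$. By Bernstein's inequality, with probability at least $1-1/m$, all their averages are within $\tau|R|^{1/2}/3$ of (5).

From a fixed weakly dense sequence of distributions on $S$, choose the first $\mu'$ that fits all these averages to within $2\tau|R|^{1/2}/3$. If none does, choose the first member of the sequence. On the event just described,
$$\Big|\int_Rh*(\zeta(\mu-\mu'))\Big|\le\tau|R|^{1/2}.$$
This also holds when $|R|<1/m$, because the integrand is bounded.

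Put $a=2/(3k)\le1/3$. We apply Lemma 5, after division by a constant, to every $\zeta$ and every unit cube. Since $h*(\zeta\mu)\le Cg_\mu$, $h*(\zeta\mu')\le Cg_{\mu'}$, and $g_{\mu'}\le g_\mu+\Delta$, there is an $\epsilon=\tilde O(m^{-1/3})$ such that
$$\int_A\Delta\le\epsilon\Big(\int_Ag_\mu+\int_A\Delta\Big)^a+\epsilon^{3/2}\qquad\text{for all }A.$$
It follows that
$$\int_A\Delta\le C\epsilon\Big(\int_Ag_\mu\Big)^a+C\epsilon^{1/(1-a)}.$$

Now form the list of quantizers $(\alpha_{\mu',\mathbf c'},\mathbf c')$, where $\mathbf c'$ runs through a $1/m$-net of $S^N$. Let $\mathbf c'$ be a net point nearest to an optimal codebook $\mathbf c$ for $\mu$. Its encoder is within $C/m$ of optimal for $(\mu',\mathbf c)$. By Lemma 1, this member of the list has excess distortion at most
$$C\epsilon^{2/(2-a)}+C/m=\tilde O\big(m^{-k/(3k-1)}\big).$$
Applying Theorem 1 to the second half of the data adds only $\tilde O(m^{-1/2})$. □

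### B. The Lower Bound

We construct sources for which the sign of $\mathbf E[\ell(X)|Y]$ oscillates in a thin layer of low output density. The output density in that layer is the same for all the sources. They can be distinguished only in other regions, where the differences are masked by a large background density.

*Construction:* Write $\mathbf 1=(1,\dots,1)$ and $\Omega=[-0.01,0.01]^k$. Let
$$\ell(x)=1-8x_1+7x_2,\qquad x^\circ=(-\tfrac13,-\tfrac23,\dots,-\tfrac23).$$
Then $\ell(x-\mathbf 1)=\ell(x)+1$ and $\ell(x^\circ)=-1$. For a large integer $n_0$, let $r=0.01/(n_0+1)$, and consider the cubes
$$V_z=r(z+[0,1]^k)\subset\Omega,\qquad z\in\mathbb Z^k,\quad \textstyle\sum_iz_i=0,\quad\|z\|_\infty\le n_0 .$$
Their number is $n\asymp r^{1-k}$. In the coordinatewise order, an interior point of one cube is incomparable with every point of any other. Put $\eta=2^{-k-3}/n$.

Cut each cube perpendicularly to the first axis into $L$ equal cells, giving $J=nL$ cells in all. If the $j$th cell is $I\times\prod_{i\ge2}[a_i,a_i+r]$, and $I^-,I^+$ are the left and right halves of $I$, define
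$$\theta_j=\frac\eta r(1_{I^-}-1_{I^+})\,dx_1\otimes\bigotimes_{i\ge2}(\delta_{a_i}-\delta_{a_i+r}).$$
The distribution function $T_j$ of $\theta_j$ vanishes outside the cell. Inside, it is a tent function of $y_1$ with height $\eta/(2L)$. Its integral is $t=\eta r^k/(4L^2)$.

Let $\omega=\sum_j|\theta_j|$. Each cube contributes to $\omega$ a uniformly spread mass $\eta$ on each of its edges parallel to the first axis. For $\sigma\in\{-1,1\}^J$, put $\theta_\sigma=\sum_j\sigma_j\theta_j$ and $T_\sigma=\sum_j\sigma_jT_j$. With a prime denoting translation by $-\mathbf 1$, define
$$\lambda_0=\frac1\ell(\omega+\omega')+\eta\,\delta_{x^\circ}+\lambda_{\rm bg},\qquad \lambda_\sigma=\lambda_0+\tfrac15\big((-1)^k\theta_\sigma'-\theta_\sigma\big).$$
The background $\lambda_{\rm bg}$ divides the remaining mass, which is at least $1/2$, equally among the points
$$0.02(2v-\mathbf 1)\quad\text{and}\quad-\mathbf 1-0.02(2v-\mathbf 1),\qquad v\in\{0,1\}^k\setminus\{0\}.$$
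Thus $h*\lambda_{\rm bg}$ vanishes on $\Omega$ and is at least $c$ on every $\Omega\pm v$ with $v\ne0$. We have $0.7\le\ell\le2.3$ on the support of $\lambda_0$, except at $x^\circ$. Hence each $\lambda_\sigma$ is a probability measure, and $\frac12\lambda_0\le\lambda_\sigma\le\frac32\lambda_0$.

*Bounding the Information:* By inclusion–exclusion,
$$h*\theta_\sigma=\sum_{v\in\{0,1\}^k}(-1)^{|v|}T_\sigma(\cdot-v)$$
almost everywhere, where $|v|=\sum_i v_i$. With $g_0=h*\lambda_0$, the two terms located in $\Omega$ cancel, and
$$g_\sigma-g_0=\tfrac15\sum_{v\ne0}(-1)^{|v|}\big(T_\sigma(\cdot+v)-T_\sigma(\cdot-v)\big).$$
This function is supported where $g_0\ge c$. Therefore
$$\chi^2/J\le C\|T_1\|_2^2\le Cr^{3k-2}L^{-3}.\tag{6}$$

*Bounding the Regret:* For $x\in\Omega$ and $y\in x^\circ+[0,1]^k$, a set that contains $\Omega$, we have
$$h(y-x)=1_{\{x\le y\}},\qquad h(y-x+\mathbf 1)=1_{\{x\ge y\}}.\tag{7}$$
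Let $y$ be interior to a cube $V_z$. In (7), only the lowest and highest edges of this cube contribute. Hence
$$h*(\ell\lambda_0)(y)=\omega\{x\le y\}+\omega\{x\ge y\}-\eta=0,$$
and so
$$h*(\ell\lambda_\sigma)(y)=\frac15\Big[(-1)^k\!\int_{x\ge y}(\ell+1)\,d\theta_\sigma-\int_{x\le y}\ell\,d\theta_\sigma\Big]=\frac{T_\sigma(y)}5+O\Big(\frac{r\eta}L\Big).$$
To obtain the last equality, replace $\ell(x)$ by $\ell(y)$. The cell containing $y$ gives an error $O(r\eta/L)$. Each other cell of $V_z$ gives $O(r\eta/L^2)$, since its measure has total mass zero on the relevant edge, and that edge has length $r/L$.

For a classifier $\phi$, let $U_j=t^{-1}\int\phi T_j\in[-1,1]$. Its regret is at least $\frac t5\sum_j(1-U_j\sigma_j-Cr)$. Since $Jt=2^{-k-5}r^k/L$, Lemma 3 and (6) show that for small $r$,
$$\mathcal R_m\ge c\,r^k/L\qquad\text{whenever}\qquad mr^{3k-2}L^{-3}\le c.\tag{8}$$

*Verifying the Conditions of Lemma 2:* Let $g^+=h*(\lambda_0-\eta\delta_{x^\circ})$. Set $\phi_0=1$ where $g^+>0$, and $\phi_0=-1$ elsewhere. The bounds on $\ell$ and $\lambda_\sigma$ show that $\phi_0(y)\mathbf E_\sigma[\ell(X)|Y=y]\ge1/3$ outside
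$$A=\{y\in x^\circ+[0,1]^k:\ 0<g^+(y)<8\eta\}.$$
For small $r$, the background does not contribute on $A$. By (7), at each point of $A$ either $\omega\{x\le y\}$ or $\omega\{x\ge y\}$ lies in $(0,20\eta)$.

Every cube has at least $20$ cubes of the family within distance $Cr$: repeatedly transfer a unit from a largest coordinate of $z$ to a smallest one. Thus $\omega\{x\le y\}>0$ implies $\omega\{x\le y+Cr\mathbf 1\}\ge20\eta$, and symmetrically for $\omega\{x\ge y\}$. It follows that $A$ meets each line parallel to $\mathbf 1$ in length $O(r)$. Hence $|A|\le Cr$ and $\mathbf P_\sigma\{Y\in A\}\le C\eta r\le Cr^k$. This gives i) with $w=Cr^k$.

For ii), let $p$ be one of $1,x_1,\dots,x_k$. Each one-dimensional factor of $\theta_j$ has total mass zero. After multiplication by the corresponding factor of $p$ and convolution with $1_{[0,1]}$, its $L_1$ norm is at most $C$ times its total variation times the diameter of its support. Thus $\|h*(p\theta_j)\|_1\le Ct$, and the same holds for $\theta_j'$. So ii) holds because $Jt\le r^k$.

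Lemma 2 and (8) now give $\rho_m(h)\ge cr^k/L-Cr^{2k}$. Take $L=\lfloor c'r^{-k}\rfloor$ with $c'$ small, and then take $r$ to be a small multiple of $m^{-1/(6k-2)}$. This yields $\rho_m(h)\ge cm^{-k/(3k-1)}$ and completes the proof of Theorem 2. □

## V. Empirical Design for General Noise

For $s>0$, let $s_0$ be the largest integer strictly less than $s$. Let $\|h\|_{C^s}$ be the maximum of the supremum norms of the derivatives of $h$ up to order $s_0$ and the $(s-s_0)$-Hölder constants of those of order $s_0$. Let $\mathcal H_s$ be the set of densities satisfying (4) and $\|h\|_{C^s}\le H$.

For $s=0$, put $s_0=0$, and let $\mathcal H_0$ be the set of densities satisfying (4) and
$$\|h-h(\cdot-v)\|_1\le H\|v\|^{1/H}\qquad(\|v\|\le1).\tag{9}$$
This class allows discontinuous densities. Every $\mathcal H_s$ is contained in $\mathcal H_0$ with a larger value of $H$. Define
$$\gamma=\begin{cases}\dfrac{2s+2k}{4s+7k},&0\le s\le k/2,\\[2mm] \dfrac{2s+k}{4s+4k},&s\ge k/2.\end{cases}$$

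*Theorem 3:* For every $s\ge0$,
$$\sup_{h\in\mathcal H_s}\rho_m(h)=\tilde O(m^{-\gamma}).$$
Suppose that $s>0$, the channel is noiseless, $N\ge2$, $B\ge B_0(k,N)$, and $H\ge H_0(k,s)$. Then
$$\sup_{h\in\mathcal H_s}\rho_m(h)\ge c\,(m\log m)^{-\gamma}.$$
Moreover, a single compactly supported $h\in\mathcal H_s$ satisfies $\rho_m(h)\ge m^{-\gamma}/\log m$ for infinitely many $m$.

Letting $s\to0$ and $s\to\infty$ gives the following.

*Corollary 1:* Every noise density satisfying (4) and (9) for some $H$ has $\rho_m(h)=\tilde O(m^{-2/7})$. In no dimension can $2/7$ be replaced by a larger number in this statement. If, in addition, $h$ has bounded derivatives of all orders, then $\rho_m(h)\le m^{-1/2+o(1)}$.

Some quantitative condition such as (9) is necessary.

*Theorem 4:* Let the channel be noiseless, $N\ge2$, and $B\ge B_0(k,N)$. For every sequence $\epsilon_m\to0$ there is a continuous, compactly supported density $h$ such that $\rho_m(h)\ge\epsilon_m$ for infinitely many $m$.

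Such a density satisfies the noise assumptions of the consistency result [1, Corollary 1]. Those assumptions therefore imply no minimax rate.

### A. The Upper Bound

We construct a short list that contains a good quantizer for every source. The method is Maurey's random approximation with stratification and polynomial corrections, as in Makovoz [17] and Siegel and Xu [18]. We keep the approximating measures positive. This makes the error small where $g_\mu$ is small, which is what Lemma 1 can exploit.

By (9), there is a set $S'\subset S$ of at most $m^C$ points such that rounding the source or the codevectors to $S'$ changes every distortion by at most $1/m$. Let $J\le m$ be a positive integer. List all quantizers $(\alpha_{\mu'',\mathbf c'},\mathbf c')$ for which $\mathbf c'\in(S')^N$ and $\mu''$ is a distribution on $S'$ with at most $CJ$ atoms, whose weights are multiples of $m^{-2}$. The logarithm of the size of this list is $O(J\log m)$. We claim that for every $\mu$ it contains a quantizer with excess distortion
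$$\tilde O(J^{-b}+m^{-1}),\qquad b=\max\Big\{\frac12+\frac sk,\ \frac23\Big(1+\frac sk\Big)\Big\}.\tag{10}$$

We may assume that $\mu$ is supported on $S'$. Write it as a sum of $O(J)$ positive measures $\mu_i$, each of mass at most $1/J$ and supported in a cube of side $J^{-1/k}$. Consider the positive measures on the support of $\mu_i$ whose moments of degree at most $s_0$ equal those of $\mu_i$. They form a polytope whose vertices have at most $\binom{k+s_0}{k}$ atoms. Choose independent random vertices $\mu_i'$ with $\mathbf E\mu_i'=\mu_i$, and let $\mu'=\sum_i\mu_i'$.

Put $\eta=J^{-1-s/k}$. For $p\in\{1,x_1,\dots,x_k\}$ and fixed $y$, the variables $Z_i=h*(p(\mu_i'-\mu_i))(y)$ are independent and centered. Taylor's theorem, or boundedness if $s=0$, gives $|Z_i|\le C\eta$. Positivity gives $\mathbf E|Z_i|\le C\,h*\mu_i(y)$. Consequently,
$$\mathbf E\Delta(y)^2\le C\min\{J\eta^2,\ \eta\,g_\mu(y)\}.$$

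By (4), the integral of $\Delta$ outside a ball $\Omega$ of radius $C\log m$ is at most $1/m$ for every realization. Also, $\Delta=0$ wherever $g_\mu=0$. By Markov's inequality, some realization satisfies both
$$\int_\Omega\Delta=\tilde O(\sqrt J\eta)\qquad\text{and}\qquad\int_\Omega\Delta^2/g_\mu=\tilde O(\eta).$$
Thus (1) holds with $a=0$ and $\epsilon=\tilde O(\sqrt J\eta)$. By the Cauchy–Schwarz inequality, it also holds with $a=1/2$ and $\epsilon=\tilde O(\sqrt\eta)$. In both cases we may take $\epsilon'=C/m$.

Round the weights of $\mu'$ to obtain $\mu''$, and round an optimal codebook $\mathbf c$ for $\mu$ to obtain $\mathbf c'$. Distortions change by $O(1/m)$, uniformly over encoders. So Lemma 1 applies to $\alpha'=\alpha_{\mu'',\mathbf c'}$ and gives excess distortion $\tilde O(\min\{\sqrt J\eta,\eta^{2/3}\}+m^{-1})$. This is (10).

Theorem 1 now gives $\rho_m(h)=\tilde O(J^{-b}+\sqrt{J/m})$. Choose $J=\lceil m^{1/(2b+1)}\rceil$ and note that $b/(2b+1)=\gamma$. □

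### B. The Lower Bounds

Let $e$ be the first unit vector. The next lemma shows that an arbitrarily small perturbation of a suitable smooth noise density makes design difficult.

*Lemma 6:* Assume that the channel is noiseless, $N\ge2$, and $B\ge B_0(k,N)$. Let $1\le a\le2$, $s>0$, and $0<\epsilon<1$. Let $h_0$ be a $C^\infty$ density with support $K\subset\{\|y\|\le7\}$, such that
$$h_0(\pm3ae)>0,\qquad\pm ae\notin K,\qquad2ae\notin K-K.$$
There is a $c>0$ such that, for all large $m$, each of the following can be achieved by a density $h=(1-\|u\|_1)h_0+u$, where $u\ge0$ is $C^\infty$ and supported within $\epsilon$ of $\pm ae$:

a) $\|u\|_{C^s}+\|u\|_1\le\epsilon$ and $\rho_m(h)\ge c(m\log m)^{-\gamma}$;

b) $\|u\|_\infty+\|u\|_1\le\epsilon$ and $\rho_m(h)\ge c$.

*Proof:* Fix a small $r>0$, and let $\ell(x)=x_1$. In both parts, the source lies within $O(r)$ of $aTe$, where $T$ is a fair sign, and $u$ is supported within $O(r)$ of $\pm ae$. These two $O(r)$ constants depend only on $k$. Other constants may depend on $h_0,a,\epsilon,r$.

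When the noise is drawn from $h_0$, the assumptions on $K$ ensure that $Y$ stays away from the origin and that $T=\phi_0(Y)$ for a fixed classifier $\phi_0$. By Markov's inequality, $\mathbf P\{T\ne\phi_0(Y)|Y\}\le1/10$ outside an event of probability at most $10\|u\|_1$. So condition i) of Lemma 2 holds with $w=10\|u\|_1$. The vector in condition ii) is within $C\|u\|_1$ of $\mathbf E[(1,X)1_{\{T=t\}}]$.

*Part a).* Fix an integer $q\equiv1\pmod4$ with $q\ge2s+2k$. For a large integer $n_0$, let
$$G=\{-n_0,\dots,n_0\}^k,\qquad\delta=\frac r{(q+1)n_0},\qquad J=\#G\asymp\delta^{-k}.$$
Let $Z$ be uniform on $G$, and let $W$ be an independent binomial $(q,1/2)$ variable. For $\sigma\in\{-1,1\}^G$, let $\lambda_\sigma$ be the law of
$$X=aTe+\delta\big((q+1)Z+(W-q/2)e\big),\qquad T=\sigma_Z(-1)^W.$$
Since $q\ge2$, the vector $\mathbf E[(1,X)1_{\{T=t\}}]$ does not depend on $\sigma$.

Let $\log J\le n\le J$. We need numbers $\xi_z\in\{-1,0,1\}$, $z\in G+G$. For $v\in G$, put
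$$n_v=\sum_{z\in G}|\xi_{v-z}|,\qquad b_v=\delta\sum_{z\in G}\big((q+1)z_1|\xi_{v-z}|-\xi_{v-z}/2\big).$$
We require
$$\sum_z|\xi_z|\le Cn,\qquad\sup_{t\in\mathbb R^k}\Big|\sum_z\xi_z\exp(i\langle t,z\rangle)\Big|\le C\sqrt{n\log J},\tag{11}$$
$$\sum_v\sqrt{n_v}\ge J\sqrt n/2,\qquad\sum_v|b_v|\le10rJ\sqrt n.\tag{12}$$
Choose the $\xi_z$ independently, with each nonzero value having probability $n/(2J)$. For large $J$, each of the four requirements fails with probability at most $1/5$. The first and last follow from Markov's inequality, since $\mathbf Eb_v=0$ and $\operatorname{Var}b_v\le4r^2n$. The second is the Salem–Zygmund bound, obtained from Bernstein's inequality on a net of $J^C$ frequencies. The third follows from $\mathbf P\{n_v<n/2\}\le4/n$ and Markov's inequality. Fix a realization satisfying all four.

Let $\varphi$ be a $C^\infty$ density supported in $\{\|y\|\le1/3\}$, and define
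$$u_0(y)=\epsilon_1\delta^s\sum_z|\xi_z|\,\varphi\big(y/\delta-(q+1)z-\xi_ze/2\big),\qquad u=u_0(\cdot-ae)+u_0(\cdot+ae).$$
The bumps are separated by at least $\delta$, so $\|u\|_{C^s}\le C\epsilon_1$. Each has mass $\beta=\epsilon_1\delta^{s+k}$, so $\|u\|_1\le C\beta n$. A small constant $\epsilon_1$ gives the required norm bound. Lemma 2 applies with $w=C\beta n$.

To bound the information, let $\lambda_0$ be the average of the $\lambda_\sigma$, and let $g_0=h*\lambda_0$. Then
$$\lambda_\sigma-\lambda_0=\frac1{2J}\sum_{z\in G}\sigma_z\,\theta_z*(\delta_{ae}-\delta_{-ae}),$$
where $\theta_z$ is a $q$th finite difference with step $\delta e$ and total variation one. The function $h_0*(\lambda_\sigma-\lambda_0)$ is bounded in absolute value both by $C\delta^q$ and by $h_0*\lambda_0$. It therefore contributes $O(\delta^q)$ to $\chi^2$. Next,
$$u*(\delta_{ae}-\delta_{-ae})=u_0*(\delta_{2ae}-\delta_{-2ae}).$$
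Thus $u*(\lambda_\sigma-\lambda_0)$ is supported near $\pm2ae$, where $g_0\ge c$ because $h_0(\pm3ae)>0$. By independence of the signs, its expected squared $L_2$ norm is at most $\|u\|_2^2/J$. Altogether,
$$\chi^2\le Cn\delta^{2s+2k}.\tag{13}$$

To bound the regret, consider the ball of radius $\delta/3$ centered at $\delta(q+1)v$, $v\in G$. The output lies in this ball exactly when the noise comes from bump $v-Z$ of the copy of $u_0$ at $-aTe$, and $W=(q-\xi_{v-Z})/2$. The two possible values of $W$ have the same probability $p_q>0$, and for both of them $(-1)^W=\xi_{v-Z}$. Hence, on this ball,
$$h*(\ell\lambda_\sigma)=\frac{p_q\beta}J\,(aS_v+b_v)\,\varphi_v,\qquad S_v=\sum_{z\in G}\xi_{v-z}\sigma_z,$$
where $\varphi_v$ is a probability density not depending on $\sigma$. With $\phi_v=\int\phi\varphi_v\in[-1,1]$, we get
$$\operatorname{Reg}_{\lambda_\sigma}(\phi)\ge\frac{p_q\beta}J\sum_v\big(|S_v|-\phi_vS_v-2|b_v|\big).$$
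Khintchine's inequality gives $\mathbf E|S_v|\ge\sqrt{n_v/3}$. By (11) and Parseval's identity, $\sum_v\phi_vS_v=\langle U,\sigma\rangle$, where $U$ is determined by $\phi$ and $\|U\|\le C\sqrt{nJ\log J}$. Lemma 3 and (12) therefore yield
$$\mathcal R_m\ge p_q\beta\sqrt n\Big(\frac14-20r-C\sqrt{m\chi^2(\log J)/J}\Big).$$
In view of (13), for small $r$,
$$\mathcal R_m\ge c\beta\sqrt n\qquad\text{whenever}\qquad mn\delta^{2s+3k}\log J\le c.\tag{14}$$

Lemma 2 gives $\rho_m(h)\ge c\beta\sqrt n-C\beta^2n^2$. Take $n=\min\{J,c'\beta^{-2/3}\}$ with $c'$ small, so that the first term dominates. If $s\le k/2$, then (14) permits $\delta^{(4s+7k)/3}\asymp(m\log m)^{-1}$, and $\beta\sqrt n\asymp\delta^{2(s+k)/3}$. If $s\ge k/2$, it permits $\delta^{2s+2k}\asymp(m\log m)^{-1}$, and $\beta\sqrt n\asymp\delta^{s+k/2}$. In both cases a) follows.

*Part b).* Let $\varphi$ now be a $C^\infty$ density supported in $\{\|y\|\le r\}$, and let $w\le r$ be a small constant. For a large $\Lambda$, put
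$$u(y)=\frac w2\sum_{t=\pm1}\varphi(y+tae)\big(1+t\cos(\Lambda(y_1+ta)^2)\big).$$
Then $\|u\|_1=w$ and $\|u\|_\infty\le Cw$. For $\sigma=1,\dots,n$, let $X=(aT+x_\sigma)e$, where $x_\sigma=w^2\sigma/n$. Lemma 2 applies with $Cw$ in place of $w$. Near the origin,
$$h*(\ell\lambda_\sigma)=\frac w2\big(a\psi_\sigma+x_\sigma\varphi(\cdot-x_\sigma e)\big),\qquad\psi_\sigma(y)=\varphi(y-x_\sigma e)\cos(\Lambda(y_1-x_\sigma)^2).$$
As $\Lambda\to\infty$, we have $\|\psi_\sigma\|_1\to2/\pi$, and the inner products of distinct $\psi_\sigma$ tend to zero. So for large $\Lambda$, every classifier satisfies $\sum_\sigma(\int\phi\psi_\sigma)^2\le C$, with $C$ independent of $n$.

All the $g_\sigma$ are bounded by a constant times the uniform density on a fixed ball. A change of measure shows that any classifier based on $m$ samples has $\mathbf E\int\phi\psi_\sigma\le C^{m+1}/\sqrt n$. Choosing first $n$ and then $\Lambda$ large gives $\mathcal R_m\ge w/5$. Thus $\rho_m(h)\ge cw-Cw^2$, which is a positive constant for small $w$. □

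*Proof of the lower bounds in Theorems 3 and 4:* Let $a_j=1+10^{-j}$. Apply part a) with $a=a_1$ and with $h_0$ consisting of two narrow bumps at $\pm3a_1e$. This gives the lower bound on $\sup_{\mathcal H_s}\rho_m$.

To obtain a single density, we continue inductively. Suppose that $h_{j-1}$ is smooth and supported in the balls of radius $10^{-i-2}$ around $\pm a_ie$ and $\pm3a_ie$, $i<j$. Form $h_0$ by mixing into $h_{j-1}$ two bumps at $\pm3a_je$, of radius $10^{-j-2}$ and very small weight.

Clearly $\pm a_je\notin K$. The only differences of centers that lie near $2e$ are $(a_i+a_{i'})e$ with $i,i'<j$, and $(3a_i-a_{i'})e$ with $i\le j$ and $i'<j$. Each differs from $2a_je$ by at least $0.7\cdot10^{-\min(i,i')}$, which exceeds the sum of the two radii. So Lemma 6 applies with $a=a_j$. Since $\gamma<1$, it gives a density $h_j$ and an integer $m_j>m_{j-1}$ with
$$\rho_{m_j}(h_j)\ge2m_j^{-\gamma}/\log m_j,$$
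while $\|h_j-h_{j-1}\|_{C^s}$ is as small as we wish.

Coupling the noise variables shows that $|\rho_m(h)-\rho_m(h')|\le Cm\|h-h'\|_1$. If the increments decrease fast enough, the limit of the $h_j$ belongs to $\mathcal H_s$ and retains half of each lower bound. This proves Theorem 3. The same induction, using part b) and the supremum norm, proves Theorem 4. □

*Remark:* For any estimate $M_m$ of $M$, the classifier $\operatorname{sgn}\ell(M_m)$ has expected regret at most $C\sqrt{a_m}$, where $a_m=\mathbf E\|M_m(Y)-M(Y)\|^2$. Taking $r$ fixed in (8) shows that, for uniform noise, $\sqrt{a_m}\ge cm^{-1/3}$ for some source. Taking $n=J$ in (14) gives the worst case bound $\sqrt{a_m}\ge c(m\log m)^{-(2s+k)/(4s+4k)}$ over $\mathcal H_s$. Thus, for uniform noise and for $0<s<k/2$, the optimal design rate is polynomially faster than any that [1, Theorem 2] can give, whatever estimator is used there.

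## VI. Conclusion

We have determined the minimax exponent of quantizer design from noisy samples for uniform noise in every dimension $k\ge2$, and for every Hölder class of noise densities with exponential tails. These exponents are strictly below $1/2$, which confirms the conjecture of Linder, Lugosi, and Zeger. They are never below $2/7$, however ill-posed the deconvolution problem may be. The upper bounds continue to hold when the quantizer output also passes through a noisy channel.

The bounds match only up to logarithmic factors, and we have not tracked the dependence on $N$. The lower bounds require the source ball to be large enough relative to the noise. The designs are not computationally practical, and it would be of interest to attain the same exponents with efficient algorithms.

## Appendix: Proof of Lemma 5

Put $F=F_1+F_2$, $f=F_1-F_2$, and $l=\log(1/\tau)$. Dyadic intervals are taken closed on the left and open on the right. We first show that if $F\le\eta\le1$ on a dyadic cube $V$, then
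$$\Big(\int_V|f|^3\Big)^{1/3}\le Cl^k(\tau^2\eta)^{1/3}.\tag{15}$$

On $V$, each $F_i$ is the distribution function of a measure carried by $V$. To see this, replace every point by its coordinatewise maximum with the lower corner of $V$, and discard the mass that then lies outside $V$. The sum $\theta$ of the two resulting measures has mass at most $\eta$.

Expand $f$ in the orthonormal tensor product Haar basis of $V$. A basis function with support $R$ equals $\pm|R|^{-1/2}$ on at most $2^k$ dyadic boxes. Its inner product with $1_{\{y\ge x\}}$, for $x\in V$, vanishes unless $x\in R$ and is at most $|R|^{1/2}$ in absolute value. Its coefficient is therefore bounded by
$$\min\{2^k\tau,\ \theta(R)|R|^{1/2}\}.$$
Group the basis functions according to their levels in the $k$ coordinates, counting the constant function as a separate level. Within a group, the supports are disjoint and have a common volume $2^{-j}|V|$. The cube of the $L_3$ norm of that part of the expansion is thus at most $C\min\{\tau^2\eta,\ 2^{-j}\eta^3\}$. There are $O((j+1)^{k-1})$ groups for each $j$. Summing their norms proves (15).

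Now let $W=\int_AF\le1$. The part of $A$ where $F\le\tau$ contributes at most $\tau$ to $\int_A|f|$. The rest is covered by $O(l)$ sets
$$A_\eta=\{y\in A:\eta/2<F(y)\le\eta\},\qquad|A_\eta|\le2W/\eta,$$
with $\eta$ dyadic. Fix $\eta$, and let $D=\{y\in[0,1)^k:F(y)\le\eta\}$.

Since $F$ is monotone, each diagonal chain of dyadic cubes of side $r$ contains at most one cube that meets both $D$ and its complement. There are therefore $O(r^{1-k})$ such cubes. It follows that $D$ contains $O(r^{1-k})$ maximal dyadic cubes of side $r$, and their union $D_r$ has volume $O(r)$. It also follows that for dyadic $r_0$, the part of $D$ outside $\bigcup_{r\ge r_0}D_r$ has volume $O(r_0)$.

Let $r_0\le1$ be the smallest power of two that is at least $\max\{W^{1/k},\tau\}$. By Hölder's inequality and (15) for the unit cube, the uncovered part of $D$ contributes at most $Cl^k\tau^{2/3}r_0^{2/3}$. For $r\ge r_0$, we have
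$$|A_\eta\cap D_r|^2\le CrW/\eta,\qquad\int_{D_r}|f|^3\le Cl^{3k}\tau^2\eta\,r^{1-k}.$$
Another application of Hölder's inequality gives
$$\int_{A_\eta\cap D_r}|f|\le Cl^k\big(\tau^2Wr^{2-k}\big)^{1/3}\le Cl^k\tau^{2/3}W^{2/(3k)},$$
because $k\ge2$ and $r\ge W^{1/k}$. Summing over the $O(l^2)$ pairs $(\eta,r)$ completes the proof. □
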